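# The Critical Width of Reward-Biased Maximum Likelihood Estimation for Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralRBMLE explores by adding a reward bias to the log-likelihood of a neural network. Hung and Hsieh (2022) state $\widetilde O(\tilde d\sqrt T)$ regret for its two variants at widths of order $T^{16}$ and $T^{21}$. We determine how far these widths can be reduced for one hidden layer and the Gaussian surrogate likelihood. With width $m\ge T^2$ and a bias of size $A$, the parameter-correction variant has worst-case regret
$$\Omega\big(\min\{T,\ A+T/A+TA^2/\sqrt m\}\big).$$
The last term comes from an example in which the exploration bonus is negative. It makes the recommended bias incur linear regret at width $T^2$, with two arms, an affine reward and no noise. Once $m\ge\widetilde\Omega(\tilde dT^3)$, we match all three terms up to a factor $\widetilde O(\tilde d)$. The critical width exponent is therefore exactly $3$. It is also $3$ for exact maximization and for gradient ascent that keeps its best iterate. For the last iterate it lies between $3$ and $4$.

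## 1 Introduction

Reward-biased maximum likelihood estimation (RBMLE) tilts the likelihood toward models that promise a high reward (Kumar and Becker, 1982). It has been applied to multi-armed bandits (Liu et al., 2020), linear bandits (Hung et al., 2021) and neural contextual bandits (Hung and Hsieh, 2022). The last work introduces a prototypic algorithm based on exact maximization and two practical ones, based on gradient ascent (GA) and parameter correction (PC).

Hung and Hsieh observe that the bias must balance exploration, exploitation and the accuracy of the neural tangent kernel (NTK) approximation. They call this a *three-way trade-off*. Their conditions are only sufficient, which leaves three questions.

- *Is the third side of the trade-off real?* A poor linearization might hurt the analysis without hurting the regret.
- *How wide must the network be?* The stated exponents are $16$ for GA and $21$ for PC.
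- *Can a different bias compensate for a narrower network?*

Our contributions are as follows.

- We construct an instance on which parameter correction lowers the index of an unexplored optimal arm. This gives the trade-off an exact form for PC.
- We show that at widths $T^2\le m\le T^{3-\Omega(1)}$, every variant has regret polynomially larger than $\sqrt T$, however the size of the bias is tuned.
- We prove upper bounds whose width conditions are logarithmic in the number of arms and need no lower bound on the NTK spectrum.

The table lists the widths for $\widetilde O(\tilde d\sqrt T)$ regret, without logarithmic factors.

| Algorithm | Hung and Hsieh | Sufficient here | Necessary here |
|---|---|---|---|
| PC | $T^{21}$ | $\tilde dT^3$ | $T^3$ |
| Prototypic | not analyzed | $\tilde dT^3$ | $T^3$ |
| GA, best iterate | not analyzed | $\tilde dT^3$ | $T^3$ |
| GA, last iterate | $T^{16}$ | $T^4$ | $T^3$ |

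**Notations.** Norms are Euclidean or spectral, and $\|v\|_V^2=v^\top Vv$. The input dimension $d\ge3$ and the regularization $\lambda>0$ are fixed. Positive constants $c,C$ may depend on them and may change between lines. Throughout, $T$ is sufficiently large and $o(\cdot)$ refers to $T\to\infty$.

## 2 Problem Formulation

### 2.1 Contextual Bandits

At time $t$ the learner sees $K$ unit vectors in $\mathbb R^d$, selects one of them, $x_t$, and receives $r_t=h(x_t)+\epsilon_t$. The noise is conditionally $1$-sub-Gaussian. Contexts are fixed in advance and may repeat, and $\mathcal X$ is the set of all of them. With $x_t^*$ the best context offered at time $t$, the regret is
$$\mathcal R(T)=\sum_{t\le T}\big(h(x_t^*)-h(x_t)\big).$$

### 2.2 Neural Function Approximation

Let $\sigma$ be the ReLU and let $m$ be even. For $\theta=(\theta_j)_{j\le m}$ with $\theta_j=(a_j',w_j')\in\mathbb R\times\mathbb R^d$, put
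$$f(x;\theta)=\frac1{\sqrt m}\sum_ja_j'\sigma(w_j'\cdot x),\qquad g(x;\theta)=\nabla_\theta f(x;\theta),$$
with $\sigma'(0)=0$. The initial weights $\theta_{0,j}=(a_j,w_j)$ are independent standard Gaussians for $j\le m/2$, and $\theta_{0,j+m/2}=(-a_j,w_j)$. Hence $f(\cdot;\theta_0)=0$. Write $\phi(x)=g(x;\theta_0)$.

This is the depth-two network of Hung and Hsieh on inputs $(x,x)/\sqrt2$, with the weights multiplied by $\sqrt m$. For contexts at angle $\varphi$, its NTK is
$$k(x,x')=\frac{\sin\varphi+2(\pi-\varphi)\cos\varphi}{2\pi}=1-\frac\varphi{2\pi}+O(\varphi^2).\tag{1}$$
Let $H$ be the Gram matrix of $k$ on the $TK$ offered contexts. Their matrix lies between $H$ and $2H$. For $\delta\in(0,1)$ define
$$\tilde d=\frac{\log\det(I+H/\lambda)}{\log(1+TK/\lambda)},\qquad \ell=\log\frac{TK}\delta,\qquad \Gamma=\tilde d\log(1+TK/\lambda)+\ell .$$

**Assumption 1.** On $\mathcal X$, the reward $h$ takes values in $[0,1]$ and agrees with a function of norm at most $1$ in the reproducing kernel Hilbert space of $k$.

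**Remark 1.** Hung and Hsieh also assume $H\succeq\lambda I$. Read literally, this gives $\Gamma\ge TK\log2$ and a regret bound larger than $T$. More generally, $\tilde d=\widetilde O(1)$ forces the least eigenvalue of $H$ to be $\widetilde O(1/T)$; compare Deb et al. (2023). We impose no such condition in either direction.

## 3 An Overview of the NeuralRBMLE Algorithms

Up to a constant, the negative regularized Gaussian log-likelihood is
$$\mathcal L_t(\theta)=\frac12\sum_{s<t}(f(x_s;\theta)-r_s)^2+\frac\lambda2\|\theta-\theta_0\|^2.$$
*Training* means $J$ steps of gradient descent from $\theta_0$, with step size $\eta\le c_0/T$ and $J\ge1/(\eta\lambda)$. Here $c_0$ is a small constant. Each algorithm plays an offered context of largest index $I_t$.

- **NeuralRBMLE-GA.** For each offered $x$, train on $\mathcal L_t(\theta)-\alpha(t)f(x;\theta)$ to obtain $\theta_{t,x}$. Set
$$I_t(x)=f(x;\theta_{t,x})-\frac{\mathcal L_t(\theta_{t,x})}{\alpha(t)\zeta(t)},\qquad 1\le\zeta(t)\le\bar\zeta\le1+\log T .\tag{2}$$
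We consider three solvers: the last iterate, the iterate with the smallest objective, and an exact minimizer. The first is the original GA. The third, with $\zeta=1$, is the prototypic algorithm.
- **NeuralRBMLE-PC.** Let $\hat\theta_t$ be the last iterate of training on $\mathcal L_t$. With $g_s=g(x_s;\hat\theta_s)$ and $Z_t=\lambda I+\sum_{s<t}g_sg_s^\top$, set
$$I_t(x)=f\big(x;\ \hat\theta_t+\alpha(t)Z_t^{-1}g(x;\hat\theta_t)\big).\tag{3}$$
The proofs are unchanged if $g_s$ is evaluated at $\hat\theta_{s+1}$.

We take $\alpha(t)=A\sqrt{t/T}$, where $1\le A\le T/\log T$ may depend on $T$ and $m$. The recommended bias is $A=\sqrt T$. Our lower bounds use only that $A/2\le\alpha(t)\le A$ for $t>T/2$. They therefore cover every positive, concave, nondecreasing schedule with $\alpha(T)=A$.

## 4 Hard Instances for NeuralRBMLE

All instances have $K=2$, no noise and at most five distinct contexts, so $\tilde d\le5$. In the first $\lceil T/2\rceil$ rounds both arms carry the same context, which is thereby *forced*. The remaining rounds form the *second phase*. Let $e_1,e_2,e_3$ be orthonormal and put $z=e_1$.

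**Instance 1 (too much exploration).** Let $y=e_3$, $h(y)=0$ and $h(z)=\Delta\le1/2$. Force the block $(y,z,\dots,z)$, of constant length $n_0\ge3$, repeatedly. Then offer $\{y,z\}$. The Gram matrix of $y,z$ has least eigenvalue $1-1/(2\pi)$, so Assumption 1 holds.

**Instance 2 (too little exploration).** For small $\gamma>0$, let $y=e_3$, $x=\cos\gamma\,e_3+\sin\gamma\,e_2$ and $\Delta=\sqrt\gamma/6$. Put $h(y)=0$, $h(z)=\Delta$ and $h(x)=2\Delta$. Force $y,z$ alternately, then offer $\{x,z\}$. By (1), the Gram matrix has least eigenvalue at least $\gamma/7$. The interpolant of $h$ thus has squared norm at most $35\Delta^2/\gamma<1$.

**Instance 3 (overshoot).** Place $x=e_3$ at the center of the triangle
$$y_i=\cos\gamma\,e_3+\sin\gamma\,\big(\cos\tfrac{2\pi i}3\,e_1+\sin\tfrac{2\pi i}3\,e_2\big),\qquad i=1,2,3.$$
Let $h(x')=\Delta(1+x\cdot x')/2$ with $\Delta\le1/3$. Force $y_1,y_2,y_3,z$ cyclically, then offer $\{x,z\}$. For standard Gaussian $w$,
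$$1=\sqrt{2\pi}\,\mathbb E\,\sigma(w\cdot x'),\qquad x\cdot x'=2\,\mathbb E[(w\cdot x)\sigma(w\cdot x')].$$
So $h$ has norm at most $\Delta(\sqrt{2\pi}+2)/2<1$.

## 5 Regret Analysis of NeuralRBMLE

In each lower bound, the instance is chosen before the initialization, and the bound holds with probability at least $1-1/T$. Each upper bound holds on every instance satisfying Assumption 1, with probability at least $1-\delta$.

**Theorem 1 (NeuralRBMLE-GA).**

(a) Let $T^2\le m\le cT^3$ and $B=\max\{A\bar\zeta,m^{1/6}\}$. For all three solvers, Instance 1 or 2 gives
$$\mathcal R(T)\ge\frac c{\bar\zeta}\Big(B+\frac T{(B^2m)^{1/8}}\Big)\ge\frac c{\bar\zeta}\sqrt T\Big(\frac{T^3}m\Big)^{1/10}.$$

(b) Let $A=\sqrt T$. If $m\ge C\Gamma\bar\zeta^2T^3$, the best iterate and the exact minimizer give $\mathcal R(T)\le C\Gamma\bar\zeta\sqrt T\log T$. If $m\ge CT^4$, so does the last iterate.

**Theorem 2 (NeuralRBMLE-PC).**

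(a) If $m\ge T^2$, one of Instances 1–3 gives
$$\mathcal R(T)\ge c\min\Big\{T,\ A+\frac TA+\frac{TA^2}{\sqrt m}\Big\}\ge c\sqrt T\Big(\frac{T^3}m\Big)^{1/6}.$$

(b) If $m\ge C\Gamma T^3$, then
$$\mathcal R(T)\le C\Gamma\Big(A+\frac TA\Big)+\frac{CTA^2}{\sqrt m}.$$

When $\Gamma$ is polylogarithmic, these theorems identify $3$ as the least width exponent that guarantees $\widetilde O(\sqrt T)$ regret, except for last-iterate GA. Parts (a) are proved in Appendix C and parts (b) in Appendix D. The main ideas are these.

- *A negative bonus.* In Instance 3 the linearized bonus of $x$ is $2-2/\sqrt3>0$, in units of $\alpha\gamma/(2\pi\lambda)$. One unit comes from neurons whose kinks cross the triangle. A large correction pushes half of them past their kinks, where they cancel the other half. The bonus that remains is $1-2/\sqrt3<0$.
- *A stiff network.* GA fails for a different reason. A finite network must move far to separate two close contexts, and the bias cannot pay the resulting regularization cost. The width term therefore decreases with $A$ for GA and increases with $A$ for PC.
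- *Self-bounding errors.* For the upper bounds we control the noise in the nonlinear remainder neuron by neuron. The remaining errors are absorbed by the loss and the regularizer.

## 6 Related Work

The closest work is Hung and Hsieh (2022). The analysis of NeuralUCB requires at least $T^7$ and $T^6K^6$ neurons per layer (Zhou et al., 2020). Kassraie and Krause (2022) and Salgia et al. (2022) obtain better regret with other algorithms, at widths polynomial in $T$ and the inverse least eigenvalue of $H$. Xu et al. (2020) state a sufficient width $T^3$ for Neural-LinUCB, under additional spectral and gradient-Lipschitz assumptions.

On the negative side, Deb et al. (2023) show that several published regret *bounds* can be linear, and Wenger et al. (2023) question the kernel regime empirically. Dong et al. (2021) show that optimism over two-layer networks can require exponentially many samples in the dimension. We know of no earlier regret lower bound that identifies a critical width exponent for these algorithms.

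Several tools are borrowed. Counting flipped neurons and tracking the distance to a comparator are standard in NTK analyses (Du et al., 2019; Cao and Gu, 2019). The potential in Lemma 4 adapts Oymak and Soltanolkotabi (2019). Completing the square against the bonus follows Hung et al. (2021). The counting argument for GA is in the style of Russo and Van Roy (2013).

## 7 Conclusion

The three-way trade-off of NeuralRBMLE appears in its actual regret, and it places the critical width at $T^3$. Our results concern one hidden layer, the Gaussian surrogate, and fixed $d$ and $\lambda$. We have not closed the gap between $3$ and $4$ for last-iterate GA, and we do not claim that the regret exponents below the critical width are tight.

# Appendix

## A Supporting Lemmas for the Regret Analysis

For the lower bounds take $\delta=1/T$. For the upper bounds assume $\Gamma\le\sqrt T$, since they are trivial otherwise. In both cases $\ell\le m^{1/4}$. Write $u=\theta-\theta_0$, with blocks $u_j$, and $b_j=\|\theta_{0,j}\|$.

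**Lemma 1.** Let $\varepsilon_m=C\sqrt{(\ell+\log m)/m}=o(m^{-1/3})$. With probability at least $1-\delta/2$, for all $x,x'\in\mathcal X$ and $\rho\ge0$,
$$|\langle\phi(x),\phi(x')\rangle-k(x,x')|\le\varepsilon_m,\qquad \frac1m\sum_jb_j^2\,\mathbf 1\{|w_j\cdot x|\le\rho b_j\}\le C\rho+\varepsilon_m.\tag{4}$$

*Proof.* Both empirical quantities are averages of $m/2$ independent sub-exponential variables. The first has mean $k(x,x')$. The second has mean at most $C\rho$, because $\theta_{0,j}/b_j$ is uniform on the sphere and independent of $b_j$. Apply Bernstein's inequality with a union bound over contexts and $\rho\in\{1/m,\dots,1\}$. Monotonicity covers the other values of $\rho$. ∎

We work on this event from now on. Taking $\rho=1$ gives $\sum_jb_j^2\le Cm$.

Define $M(x)(a,w)=(w\cdot x,\ ax)$. This operator is linear in $x$ and has norm $\|x\|$. Block $j$ of $g(x;\theta)$ is $m^{-1/2}\mathbf 1\{w_j'\cdot x>0\}M(x)\theta_j$. With $\chi_j(x)=\mathbf 1\{w_j'\cdot x>0\}-\mathbf 1\{w_j\cdot x>0\}$, block $j$ of $g(x;\theta)-\phi(x)$ is
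$$m^{-1/2}\big[\mathbf 1\{w_j'\cdot x>0\}M(x)u_j+\chi_j(x)M(x)\theta_{0,j}\big].\tag{5}$$

**Lemma 2.** Put $\omega(R)=C\big((R^2/m)^{1/6}+R/\sqrt m+\sqrt{\varepsilon_m}\big)$. For $x\in\mathcal X$ and $\|u\|\le R$,
$$\|g(x;\theta)-\phi(x)\|\le\frac R{\sqrt m}+\Big(\frac1m\sum_jb_j^2\chi_j(x)^2\Big)^{1/2}\le\omega(R).$$
On this ball, the remainder $\mathcal N_x(u)=f(x;\theta_0+u)-\langle\phi(x),u\rangle$ is $\omega(R)$-Lipschitz, and $|f(x;\theta)|\le C(R+R^2/\sqrt m)$.

*Proof.* The first inequality follows from (5). If $\chi_j(x)\ne0$, then $|w_j\cdot x|\le\|u_j\|$. So either $|w_j\cdot x|\le\rho b_j$ or $b_j\le\|u_j\|/\rho$. By (4), the average under the root is at most $C\rho+\varepsilon_m+R^2/(m\rho^2)$. Choose $\rho=(R^2/m)^{1/3}$. The last two claims follow by integrating $g$ along segments. ∎

**Lemma 3.** For PC, write $g=g(x;\hat\theta_t)$ and $S=S_t(x)=g^\top Z_t^{-1}g$. Then
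$$\lambda S=\min_p\Big\{\Big\|g-\sum_{s<t}p_sg_s\Big\|^2+\lambda\|p\|^2\Big\},\tag{6}$$
and the minimizer has residual $g-\sum_sp_sg_s=\lambda Z_t^{-1}g$. If $\|\hat\theta_t-\theta_0\|\le R\le\sqrt m$ and $\alpha=\alpha(t)$, then
$$|I_t(x)-f(x;\hat\theta_t)-\alpha S|\le2\alpha\sqrt{S/\lambda}\;\omega\big(R+\alpha\sqrt{S/\lambda}\big)\le\frac{\alpha S}2+C\alpha\,\omega(R)^2+\frac{C\alpha^2}{\sqrt m}.\tag{7}$$

*Proof.* The first two claims are the ridge regression formulas. The correction in (3) has length at most $\alpha\sqrt{S/\lambda}\le C\sqrt m$, and its inner product with $g$ is $\alpha S$. Lemma 2 gives the first inequality in (7). The middle expression is at most
$$C\alpha\sqrt S\,\omega(R)+C(\alpha S)^{2/3}(\alpha^2/\sqrt m)^{1/3}.$$
Young's inequality finishes the proof. ∎

## B Supporting Lemmas for the Lower Bounds

**Lemma 4.** Let $Y\subset\mathcal X$ have at most four elements, with targets $|\tau_y|\le\Delta$ and counts $n_y\ge n/\Lambda$, where $n=\sum_yn_y\le T$. Let $\Phi$ have rows $\phi(y)$, and suppose $\Phi\Phi^\top\succeq\mu I$ with $\mu\le1$. Train on
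$$\frac12\sum_yn_y(f(y;\theta)-\tau_y)^2+\frac\lambda2\|u\|^2.\tag{8}$$
Put $\rho=C_\Lambda\Delta/(\mu\sqrt m)$. If $\rho+\varepsilon_m\le c_\Lambda\mu$, the last iterate satisfies
$$\|u_j\|\le\rho b_j,\qquad\|u\|\le\frac{C_\Lambda\Delta}{\sqrt\mu},\qquad|f(y;\theta)-\tau_y|\le C_\Lambda\Delta\min\Big\{1,\frac1{\mu n}\Big\}.$$

*Proof.* Constants here may depend on $\Lambda$. Let $G(\theta)$ have rows $g(y;\theta)$. On the convex set $\mathcal B=\{\theta:\|u_j\|\le\rho b_j\text{ for all }j\}$, (4) and (5) give
$$\|G-\Phi\|\le C\sqrt{\rho+\varepsilon_m}\le c'\sqrt\mu,\qquad\text{hence}\qquad\|(G-\Phi)^\top\beta\|\le c'\|\Phi^\top\beta\|\ \text{ for all }\beta.\tag{9}$$
We can make $c'$ as small as needed through $c_\Lambda$.

Let $N=\operatorname{diag}(n_y)$ and $\nu=1-\eta\lambda\ge1/2$. At step $i$ let $\xi^i=(f(y;\theta^i)-\tau_y)_y$ and $Q_i=\|\Phi^\top N\xi^i\|$. Then
$$Q_i\ge\sqrt\mu\,\|N\xi^i\|\ge\sqrt{\mu n/\Lambda}\,\|\xi^i\|_N.\tag{10}$$
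Set $P_0=0$ and $P_{i+1}=\nu P_i+\eta Q_i$. We prove by induction that
$$\Psi_i:=\|\xi^i\|_N/\sqrt n+\tfrac12\sqrt{\mu/\Lambda}\,P_i\le2\Delta.$$
This holds at $i=0$. Suppose it holds through step $i$. Since $\eta Q_i\le C\eta n\Delta\le C\Delta$, all of $P_0,\dots,P_{i+1}$ are at most $C\Delta/\sqrt\mu$.

Whenever $\theta^l\in\mathcal B$, we have $\|\theta_j^l\|\le2b_j$. The update, (9) and (10) then give
$$\|u_j^{l+1}\|\le\nu\|u_j^l\|+\frac{4\eta b_jQ_l}{\sqrt{\mu m}},\qquad\|u^{l+1}\|\le\nu\|u^l\|+2\eta Q_l.$$
Applying this successively shows, for all $l\le i+1$, that $\|u_j^l\|\le4b_jP_l/\sqrt{\mu m}\le\rho b_j$ and $\|u^l\|\le2P_l$.

Let $G=G(\theta^i)$, and let $\widetilde G,\bar G$ be the averages of $G(\cdot)$ over $[\theta^i,\theta^{i+1}]$ and $[\theta_0,\theta^i]$. Since $\bar Gu^i=\xi^i+\tau$,
$$\xi^{i+1}=\nu\xi^i-\eta\widetilde GG^\top N\xi^i-\eta\lambda\big[\tau+(\widetilde G-\bar G)u^i\big].$$
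By (9), the entries of the bracket are at most $2\Delta$ in absolute value. Also, for $c_0\le1/64$,
$$\|\nu\xi^i-\eta\widetilde GG^\top N\xi^i\|_N^2\le\nu^2\|\xi^i\|_N^2-\tfrac32\nu\eta Q_i^2+16\eta^2nQ_i^2\le\nu^2\|\xi^i\|_N^2-\nu\eta Q_i^2.$$
Taking square roots and using (10),
$$\frac{\|\xi^{i+1}\|_N}{\sqrt n}\le\nu\frac{\|\xi^i\|_N}{\sqrt n}-\frac\eta2\sqrt{\frac\mu\Lambda}\,Q_i+2\eta\lambda\Delta.\tag{11}$$
Thus $\Psi_{i+1}\le\nu\Psi_i+2\eta\lambda\Delta\le2\Delta$, which closes the induction. Finally, (10), (11) and $\eta J\ge1/\lambda$ give
$$\|\xi^J\|_N/\sqrt n\le\Delta e^{-\mu n/(2\Lambda\lambda)}+4\Lambda\lambda\Delta/(\mu n).\qquad∎$$

Below, $n_y$ counts the plays of $y$ before the current round. While only forced contexts have been played, the nonzero counts in each instance satisfy the balance condition of Lemma 4 at all times, with constant $\Lambda$. In Instances 1 and 2 we may take $\mu=1/2$.

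**Lemma 5.** Consider GA in the second phase of Instance 1 or 2, with $\Delta=o(1)$ and only $y,z$ played so far. For all three solvers and $x'\in\{y,z\}$,
$$I_t(x')=h(x')+\Big(1-\frac1{2\zeta(t)}\Big)\frac{\alpha(t)}{n_{x'}}+o(\Delta+A/T).$$

*Proof.* Put $\Delta'=\Delta+A/T=o(1)$. Up to a constant, the objective is (8), with targets equal to $h$ except that $\tau_{x'}=h(x')+\alpha/n_{x'}$. By Lemma 4, (8) is $O(\Delta'^2)$ at the last iterate, hence at the output of each solver. Therefore $f(x';\theta_{t,x'})=\tau_{x'}+O(\Delta'/\sqrt T)$ and
$$\mathcal L_t(\theta_{t,x'})=\frac{\alpha^2}{2n_{x'}}+O\big(\alpha\Delta'/\sqrt T+\Delta'^2\big).$$
Substitute into (2), using $\alpha\ge1/2$. ∎

**Lemma 6.** Let $x,y\in\mathcal X$ and $\|x-y\|\le\gamma$. If $\max\{\gamma,\varepsilon_m\}\le\rho\le1$, every $\theta$ satisfies
$$|f(x;\theta)-f(y;\theta)|\le C\gamma\Big(\rho\sqrt m+\frac{\|u\|^2}{\rho^2\sqrt m}\Big).$$

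*Proof.* At $x'\in[y,x]$, the input gradient is $m^{-1/2}\sum_j\mathbf 1\{w_j'\cdot x'>0\}a_j'w_j'$. Subtract $m^{-1/2}\sum_j\mathbf 1\{w_j\cdot y>0\}a_jw_j$, which vanishes by the pairing of neurons. The $j$th summands differ by at most $2b_j\|u_j\|+\|u_j\|^2$, plus $b_j^2$ if their indicators differ.

In the latter case $|w_j\cdot y|\le\gamma b_j+\|u_j\|$. So either $|w_j\cdot y|\le2\rho b_j$ or $b_j\le\|u_j\|/\rho$. By (4), the gradient has norm at most
$$C\big(\|u\|+\rho\sqrt m+\|u\|^2/(\rho^2\sqrt m)\big).$$
The first term is bounded by the sum of the other two. Integrate along the segment. ∎

## C Regret Lower Bounds

The second inequality in each part (a) is the weighted AM–GM inequality, so we prove the first.

### C.1 Proof of Theorem 1(a)

Let $\gamma=c_1B^{-1/2}m^{-1/4}$ with $c_1$ small, and $\Delta=\sqrt\gamma/6\asymp(B^2m)^{-1/8}$.

Suppose $B\le T\Delta/8$, and use Instance 2. Lemma 6 applies with $\rho=B^{1/4}m^{-3/8}$, because $\gamma\le m^{-1/3}\le\rho\le1$. For every $\theta$ it gives
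$$f(x;\theta)-f(y;\theta)\le C\sqrt{c_1}\,\Delta+\frac{Cc_1\|u\|^2}B\le\frac\Delta4+\frac{\lambda\|u\|^2}{2B}.$$
Since $\alpha\zeta\le B$ and $n_y\ge T/4$ in the second phase,
$$I_t(x)\le\frac\Delta4+\sup_{a\in\mathbb R}\Big(a-\frac{n_ya^2}{2B}\Big)\le\frac\Delta4+\frac{2B}T\le\frac\Delta2.$$
Until $x$ is played, Lemma 5 gives $I_t(z)\ge(1-o(1))\Delta$. Hence $x$ is never played, and $\mathcal R(T)\ge\lfloor T/2\rfloor\Delta\ge c(B+T\Delta)$.

Now suppose $B>T\Delta/8$. If $B=m^{1/6}$, then $m^{1/3}>\sqrt{c_1}\,T/48$, which $m\le cT^3$ excludes. So $B=A\bar\zeta$. Use Instance 1 with gap $A/T$ and $n_0=24$. While $n_y\le T/24$, Lemma 5 gives
$$I_t(y)\ge(6-o(1))A/T>(5+o(1))A/T\ge I_t(z).$$
Thus $y$ is played at least $T/48-2$ times in the second phase. The regret is at least $cA\ge c(B+T\Delta)/\bar\zeta$. ∎

### C.2 The Negative Bonus

**Lemma 7.** There is a constant $M_0$ with the following property. Suppose $m\ge T^2$, $A\ge M_0\sqrt m/T$ and $A=\Omega(m^{1/6})$. Then PC has regret at least $cT\min\{1,A^2/\sqrt m\}$ on Instance 3, for suitable $\gamma$ and $\Delta$.

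*Proof.* We will choose a small $c_2$ and then a small $\kappa$. The constants $C$ depend on neither. Set
$$\gamma=c_2A/\sqrt m,\qquad\Delta=\kappa\min\{1,\gamma^2\sqrt m\},\qquad M_0=1/(c_2\kappa).$$
Then $\gamma=o(1)$, $\varepsilon_m=o(\gamma)$, $1/T\le\kappa\gamma$ and $\Delta\le\kappa A\gamma$. Fix a round $t$ of the second phase before which $x$ has not been played. Since $h(x)-h(z)=\Delta/2$, it suffices to show $I_t(x)<I_t(z)$.

*Step 1: training barely changes the features.* Let $\Phi$ have rows $\phi(y_1),\phi(y_2),\phi(y_3),\phi(z)$. By (1),
$$k(y_i,y_l)=1-\frac{\sqrt3\gamma}{2\pi}+O(\gamma^2)\quad(i\ne l),\qquad k(y_i,z)=\frac1{2\pi}+O(\gamma).$$
Together with (4), this gives
$$\|\Phi^\top\beta\|^2\ge\frac\gamma5\|\beta\|^2+\frac12\big((\beta_1+\beta_2+\beta_3)^2+\beta_4^2\big).\tag{12}$$
Lemma 4 applies with $\mu=\gamma/5$ and $\rho\le C\kappa\gamma$. As $\Delta\le(\gamma^2\sqrt m)^{1/4}$, every $\hat u_s=\hat\theta_s-\theta_0$ with $s\le t$ satisfies
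$$\|\hat u_s\|\le C\Delta/\sqrt\gamma\le C\min\{m^{1/8},\ \kappa A\sqrt\gamma\}.\tag{13}$$
Let $\Pi$ be the coordinate projection that deletes each neuron with $|w_j\cdot x'|\le\rho b_j$ for some $x'\in\mathcal X$. The remaining neurons keep their activation patterns. By (4), (5) and (13), for $\theta\in\{\theta_0,\hat\theta_1,\dots,\hat\theta_t\}$ and $x'\in\mathcal X$,
$$\|(I-\Pi)g(x';\theta)\|\le C\sqrt{\kappa\gamma},\qquad\|\Pi(g(x';\theta)-\phi(x'))\|\le Cm^{-3/8}\le CT^{-3/4}.\tag{14}$$
In particular, $\|g(x';\theta)-\phi(x')\|\le C\sqrt{\kappa\gamma}$.

*Step 2: the direction of the correction.* Put $g=g(x;\hat\theta_t)$, $q=\lambda Z_t^{-1}g$ and $q^\circ=\phi(x)-\frac13\sum_i\phi(y_i)$. By (1) and (4),
$$\|q^\circ\|^2=\frac\gamma{2\pi}\Big(2-\frac2{\sqrt3}\Big)+o(\gamma).\tag{15}$$
Test (6) with weight $1/(3n_{y_i})$ on each play of $y_i$. For the minimizer $p$, this gives
$$\|q\|^2+\lambda\|p\|^2=\langle g,q\rangle\le\|q^\circ\|^2+C\sqrt\kappa\,\gamma.\tag{16}$$
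Thus $\|p\|_1\le C\sqrt{T\gamma}$. Since $q=g-\sum_sp_sg_s$, (14) yields a $\beta\in\mathbb R^4$ with
$$\|\Pi(q-q^\circ-\Phi^\top\beta)\|=o(\sqrt\gamma).$$
Hence $\|\Pi\Phi^\top\beta\|\le C\sqrt\gamma$. By (12) and (14), $\|(I-\Pi)\Phi^\top\beta\|\le C\sqrt\kappa\|\Phi^\top\beta\|$. So $\|\Phi^\top\beta\|\le C\sqrt\gamma$, and (12) gives
$$\|\beta\|\le C,\qquad|\beta_1+\beta_2+\beta_3|+|\beta_4|\le C\sqrt\gamma.$$
All four entries of $\Phi q^\circ$ are $O(\gamma)$. By symmetry, the first three agree up to $O(\varepsilon_m)$. Therefore $\langle q^\circ,\Phi^\top\beta\rangle=o(\gamma)$. Using $\|(I-\Pi)q^\circ\|\le C\sqrt{\kappa\gamma}$, we obtain $\langle q,q^\circ\rangle\ge\|q^\circ\|^2-C\sqrt\kappa\,\gamma$. With (16),
$$\|q-q^\circ\|\le C\kappa^{1/4}\sqrt\gamma.\tag{17}$$

*Step 3: the nonlinear remainder.* Define
$$\psi_{ij}=\mathbf 1\{w_j\cdot x>0\}-\mathbf 1\{w_j\cdot y_i>0\},\qquad\psi_j=\tfrac13\textstyle\sum_i\psi_{ij}.$$
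A nonzero $\psi_{ij}$ has the sign of $w_j\cdot x$ and implies $|w_j\cdot x|\le\gamma b_j$. Consequently $\phi(x)-\phi(y_i)$ is within $C\gamma$ of the vector with blocks $m^{-1/2}(0,a_j\psi_{ij}x)$.

It follows that $q^\circ$ is within $C\gamma$ of the vector $q^\bullet$ with blocks $m^{-1/2}(0,a_j\psi_jx)$. It also follows that
$$\frac1m\sum_ja_j^2|\psi_j|=\frac13\sum_i\|\phi(x)-\phi(y_i)\|^2+o(\gamma)=\frac\gamma\pi+o(\gamma).$$
By pairing, the neurons with $a_j<0$ contribute exactly half of this sum.

A step along $q^\bullet$ moves $w_j\cdot x$ away from zero when $a_j>0$, and toward zero when $a_j<0$. Only the latter neurons contribute to the remainder, so
$$\begin{aligned}\mathcal N_x\Big(\frac\alpha\lambda q^\bullet\Big)&=-\frac1{\sqrt m}\sum_{a_j<0}|a_j|\Big(\frac{\alpha|a_j\psi_j|}{\lambda\sqrt m}-|w_j\cdot x|\Big)_+\\&\le-\frac\alpha{\lambda m}\sum_{a_j<0}a_j^2|\psi_j|+\frac\gamma{\sqrt m}\sum_{\psi_j\ne0}b_j^2\ \le\ -\frac{\alpha\gamma}{2\pi\lambda}+Cc_2A\gamma.\end{aligned}\tag{18}$$
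The last step uses (4) and $\gamma^2\sqrt m=c_2A\gamma$.

*Step 4: the indices.* We have
$$I_t(x)=\langle\phi(x),\hat u_t\rangle+\frac\alpha\lambda\langle\phi(x),q\rangle+\mathcal N_x\Big(\hat u_t+\frac\alpha\lambda q\Big).$$
All displacements involved have norm at most $CA\sqrt\gamma$, and $\omega(CA\sqrt\gamma)\le Cc_2^{-1/3}\sqrt\gamma$. We bound the three terms in turn.

- The first differs from $f(y_1;\hat\theta_t)=O(\Delta)$ by at most $Cc_2^{-1/3}\sqrt\gamma\,\|\hat u_t\|$. It is therefore at most $Cc_2^{-1/3}\kappa A\gamma$.
- By (14) and (16), $\langle\phi(x),q\rangle\le\|q^\circ\|^2+C\sqrt\kappa\,\gamma$.
- By Lemma 2, (13) and (17), the third is within $Cc_2^{-1/3}\kappa^{1/4}A\gamma$ of the left side of (18).

Combining these with (15) and (18),
$$I_t(x)\le\frac{\alpha\gamma}{2\pi\lambda}\Big(1-\frac2{\sqrt3}\Big)+C\big(c_2+c_2^{-1/3}\kappa^{1/4}\big)A\gamma.$$
Testing (6) with uniform weights on the plays of $z$ gives $S_t(z)\le C\kappa\gamma$. Lemma 4 and the first inequality in (7) then give $I_t(z)\ge-Cc_2^{-1/3}\sqrt\kappa\,A\gamma$. Since $\alpha\ge A/2$ and $2/\sqrt3>1$, choosing $c_2$ and then $\kappa$ small gives $I_t(x)<I_t(z)$. ∎

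### C.3 Proof of Theorem 2(a)

Let $A_0=c_3\min\{\sqrt T,m^{1/6}\}$, with $c_3$ small.

*Case 1: $A\le A_0$.* The term $T/A$ dominates. Use Instance 2 with $\gamma=c_3^2/A^2\ge\max\{1/T,m^{-1/3}\}$. Consider a second-phase round before which $x$ has not been played.

Lemma 4 gives $\|\hat\theta_s-\theta_0\|\le C\Delta\le1$ for all $s\le t$. It also shows that $\hat\theta_t$ fits $h$ at $y$ and $z$ within $C\Delta/T$. Both $\omega(1)^2$ and $\|\phi(x)-\phi(y)\|^2$ are $O(\gamma)$. Hence $|f(x;\hat\theta_t)|\le C\sqrt\gamma\,\Delta$, and (6) gives $S_t(x),S_t(z)\le C\gamma$.

By (7), the correction changes either prediction by at most $CA\gamma\le Cc_3\Delta$. So $I_t(x)<\Delta/2<I_t(z)$. The regret is $\lfloor T/2\rfloor\Delta\ge cT/A$.

*Case 2: $A>A_0$ and $A\ge M_0\sqrt m/T$.* These conditions imply $A^3\ge c\sqrt m$. Thus $TA^2/\sqrt m$ dominates up to a constant, and Lemma 7 applies.

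*Case 3: $A_0<A<M_0\sqrt m/T$.* Now $m\ge cT^3$ and $A\ge c\sqrt T$, so $A$ dominates up to a constant. Also $\omega(1)^2\le C/T$ and $A^2/\sqrt m\le CA/T$.

Use Instance 1 with $\Delta=c'A/T$, where $c'$ is small in terms of $n_0$. By Lemma 4, all trained parameters lie within distance $1$ of $\theta_0$. In the second phase their predictions at $y,z$ have magnitude at most $A/T$. By (6) and (7), $I_t(z)\le CA/T$, with $C$ independent of $n_0$.

Choose $v$ with $\langle\phi(y),v\rangle=1$, $\langle\phi(z),v\rangle=0$ and $\|v\|\le\sqrt2$. While $n_y\le T/n_0$,
$$S_t(y)\ge\frac{\langle g(y;\hat\theta_t),v\rangle^2}{\|v\|_{Z_t}^2}\ge\frac{1-o(1)}{2n_y+C}\ge\frac{n_0}{4T}.$$
By (7), $I_t(y)\ge(n_0/16-C)A/T$, which exceeds $I_t(z)$ for large $n_0$. So $y$ is played at least $T/(2n_0)-2$ times in the second phase, and the regret is at least $cA$. ∎

## D Regret Upper Bounds

Here $m\ge C\Gamma T^3$, so $T^{3/2}\varepsilon_m\le C$. Let $V_t=\lambda I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top$.

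### D.1 Supporting Lemmas

*A comparator.* By the minimax theorem, Assumption 1 and (4),
$$\min_{\|u\|\le1}\max_{x\in\mathcal X}|h(x)-\langle\phi(x),u\rangle|=\max_{\|p\|_1\le1}\Big(\sum_xp_xh(x)-\Big\|\sum_xp_x\phi(x)\Big\|\Big)\le\sqrt{\varepsilon_m}.$$
Fix a minimizer $u^*$ and write $v=u-u^*$.

*Self-normalized bounds.* We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011). Let $z_s$ be predictable vectors and $W_t=\lambda I+\sum_{s<t}z_sz_s^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s<t}\epsilon_sz_s\Big\|_{W_t^{-1}}^2\le\log\det(W_t/\lambda)+2\log(1/\delta').\tag{19}$$
Deterministically, $\sum_{t\le T}\min\{1,\|z_t\|_{W_t^{-1}}^2\}\le2\log\det(W_{T+1}/\lambda)$.

Concavity of $\log\det$, applied to the Gram matrix of the played contexts, gives
$$\log\det(V_{T+1}/\lambda)\le\log\det(I+H/\lambda)+T^{3/2}\varepsilon_m/\lambda\le C\Gamma.$$
Since $\|\phi(x)\|\le2$, it follows that
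$$\sum_t\|\phi(x_t)\|_{V_t^{-1}}^2\le C\Gamma.\tag{20}$$
The same bound holds for any subsequence of rounds with its own design matrices.

*Residuals.* Fix $t$. Let $\Phi$ and $G(\theta)$ have rows $\phi(x_s)$ and $g(x_s;\theta)$ for $s<t$, and let $E=G-\Phi$. Put
$$\xi=(f(x_s;\theta)-h(x_s))_{s<t},\qquad R=\|u\|,\qquad D^2=\|\xi\|^2+\lambda R^2.$$
With $\bar E$ the average of $E$ over $[\theta_0,\theta]$,
$$\xi=\Phi v+\bar Eu+\xi^*,\qquad\xi_s^*=\langle\phi(x_s),u^*\rangle-h(x_s),\qquad\|\xi^*\|\le1.\tag{21}$$
Both $E$ and $\bar E$ have norm at most $\sqrt T\omega(R)$. We subtract $\frac12\|\epsilon\|^2$ from $\mathcal L_t$, which changes no decision. Then $\mathcal L_t=\frac12D^2-\epsilon^\top\xi$.

**Lemma 8.** With conditional probability at least $1-\delta/2$, for all $t$ and all $\theta$,
$$\|\Phi^\top\epsilon\|_{V_t^{-1}}^2\le C\Gamma,\qquad|\epsilon^\top\xi^*|^2\le C\ell,\qquad\|E^\top\epsilon\|^2\le C\ell T\omega(R)^2,\tag{22}$$
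$$\mathcal L_t(\theta)\ge\tfrac38D^2-C\Gamma.\tag{23}$$

*Proof.* The first two bounds are instances of (19). By Sauer's lemma, at most $(TK+1)^{2d}$ functions $\chi$ on $\mathcal X$ are differences of two indicators $\mathbf 1\{w\cdot x>0\}$, with $w=0$ allowed. Apply (19) to each coordinate of $\chi(x_s)x_s$ and take a union bound. This gives
$$\Big\|\sum_{s<t}\epsilon_s\chi(x_s)x_s\Big\|^2\le C\ell\sum_{s<t}\chi(x_s)^2.$$
Apply this to both terms of (5), using the linearity of $M$, and sum over neurons. By Lemma 2,
$$\|E^\top\epsilon\|^2\le C\ell\sum_{s<t}\Big(\frac{R^2}m+\frac1m\sum_jb_j^2\chi_j(x_s)^2\Big)\le C\ell T\omega(R)^2.$$

By (21), $\|v\|_{V_t}\le C(D+1+\sqrt T\omega(R)R)$. So (21) and (22) give
$$|\epsilon^\top\xi|\le C\sqrt\Gamma\,\big(D+1+\sqrt T\omega(R)R\big).$$
The width condition gives $\sqrt{\Gamma T}\,\omega(R)R\le C\Gamma^{1/3}(R^{4/3}+R)+CR^2/T$. By Young's inequality, $|\epsilon^\top\xi|\le D^2/8+C\Gamma$, which proves (23). ∎

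We now work on this event as well.

**Lemma 9.** Let $x\in\mathcal X$, $0\le\alpha\le\sqrt T$ and $F(\theta)=\mathcal L_t(\theta)-\alpha(f(x;\theta)-h(x))$. Then $F$ has a minimizer, and some training iterate satisfies $F\le C\Gamma$. If $m\ge C(\Gamma+\alpha^2)T^3$, the last iterate does too.

*Proof.* By (23) and Lemma 2,
$$F\ge D^2/4-C(\Gamma+\alpha^2),\tag{24}$$
so a minimizer exists. Call $\theta$ *near* if $\sqrt T\omega(R)\le\kappa$, for a small constant $\kappa$. We have
$$\nabla F=G^\top(\xi-\epsilon)+\lambda u-\alpha g(x;\theta).$$
By (21), $Gv=\xi+\xi'$ with $\xi'=Ev-\bar Eu-\xi^*$. At a near point,
$$\|\xi'\|\le2\kappa R+2,\qquad|\epsilon^\top\xi'|\le C\sqrt\ell\,(R+1).$$
The same expansion at $x$ gives
$$\sqrt T\,|\langle g(x;\theta),v\rangle-f(x;\theta)+h(x)|\le2\kappa R+2.\tag{25}$$
Since $\langle u,v\rangle\ge R^2-R$, these bounds imply
$$\langle\nabla F,v\rangle\ge F+\tfrac12D^2-C\kappa D^2-C\sqrt\ell\,(D+1)\ge F+\tfrac14D^2-C\Gamma.\tag{26}$$
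By (22), also $\|\nabla F\|^2\le CT(D^2+\Gamma)$. As $\eta\le c_0/T$, a step from a near point satisfies
$$\|v^+\|^2\le\|v\|^2-2\eta(F-C_1\Gamma).$$
Initially $\|v\|\le1$, and all points with $\|v\|\le1$ are near. If $F>C_1\Gamma+\lambda$ at every step, the final $\|v\|^2$ would be at most $1-2\eta\lambda J<0$. This proves the claim about some iterate.

For the last iterate, consider a step with both endpoints near. Let $\widetilde G,\tilde g$ be the averages of $G,g(x;\cdot)$ along it. Replacing $G,g$ by them changes $\nabla F$ by at most $C\kappa(D+\sqrt\ell)$. Expanding the squares in $F$ therefore gives
$$\begin{aligned}F^+-F&\le-\eta\|\nabla F\|^2+C\eta\kappa(D+\sqrt\ell)\|\nabla F\|+C\eta^2T\|\nabla F\|^2\\&\le-\tfrac\eta4\|\nabla F\|^2+C\eta\kappa^2(D^2+\Gamma).\end{aligned}$$
By (26) and $\|v\|^2\le2D^2/\lambda+2$,
$$\|\nabla F\|^2\ge\frac\lambda4\langle\nabla F,v\rangle-\frac{\lambda^2}{64}\|v\|^2\ge\frac\lambda4F+\frac\lambda{32}D^2-C\Gamma.$$
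For small $\kappa$ and some $C_2\ge C_1+\lambda$, we conclude that
$$F^+-C_2\Gamma\le(1-\eta\lambda/16)(F-C_2\Gamma).$$
By (24) and the gradient bound, a point with $F\le C_2\Gamma$ and its successor both have $R^2\le C(\Gamma+\alpha^2)$. The stronger width condition makes both near. Hence the iterates never leave $\{F\le C_2\Gamma\}$ after entering it. ∎

### D.2 Proof of Theorem 1(b)

By Lemma 9, the solver returns $F\le C\Gamma$ for every arm. By (23), $\mathcal L_t\ge-C\Gamma$. Thus
$$I_t(x_t^*)-h(x_t^*)=-\frac F\alpha+\Big(1-\frac1\zeta\Big)\frac{\mathcal L_t}\alpha\ge-\frac{C\Gamma}{\sqrt t}.$$
Let $D_t,v_t$ be the values of $D,v$ at $\theta_{t,x_t}$. Put $U_t=f(x_t;\theta_{t,x_t})-h(x_t)$ and, in this proof, $B=\bar\zeta\sqrt T$. The index comparison and (23) give
$$h(x_t^*)-h(x_t)\le\frac{C\Gamma}{\sqrt t}+\Big(U_t-\frac{3D_t^2}{8B}\Big)_+.$$
The first terms sum to at most $C\Gamma\sqrt T$. The second term is positive only if $D_t^2\le3BU_t$, and then Lemma 2 gives $U_t\le CB$. Rounds with $U_t\le C_3\Gamma B/T$ contribute at most $C_3\Gamma B$.

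Divide the other contributing rounds into $O(\log T)$ groups on which $U\le U_t<2U$, with $U\ge C_3\Gamma B/T$. Fix a group of size $n$. Let $V_t'$ be its own design matrices, and put
$$\bar\omega=\omega(C\sqrt{BU})\le C(BU/m)^{1/6}.$$
For $t$ in the group, $f(\cdot;\theta_{t,x_t})-h$ is within $C\bar\omega\sqrt{BU}$ of $\langle\phi(\cdot),v_t\rangle$ on $\mathcal X$. Hence $\|v_t\|_{V_t'}^2\le CBU(1+n\bar\omega^2)$. By Cauchy–Schwarz,
$$U^2\le CBU(1+n\bar\omega^2)\|\phi(x_t)\|_{(V_t')^{-1}}^2+CBU\bar\omega^2.$$
Summing and using (20) gives $nU\le C\Gamma B(1+n\bar\omega^2)$. Since $m\ge\Gamma B^2T^2$,
$$\Big(\frac{\Gamma B\bar\omega^2}U\Big)^3\le\frac{C\Gamma^3B^4}{mU^2}\le\frac C{C_3^2}.$$
For large $C_3$, the term containing $n\bar\omega^2$ can be absorbed, leaving $nU\le C\Gamma B$. Summing over the groups proves the claim. ∎

### D.3 Proof of Theorem 2(b)

Lemma 9 with $\alpha=0$, together with (23), gives $D^2\le C\Gamma$ at every $\hat\theta_t$. These points are near, so $\sum_s\|g_s-\phi(x_s)\|^2\le1$. Therefore $cV_t\preceq Z_t\preceq CV_t$, and (21) gives $\|v\|_{Z_t}\le C\sqrt\Gamma$. By (25),
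$$|f(x;\hat\theta_t)-h(x)|\le C\sqrt{\Gamma\big(S_t(x)+1/T\big)}\le\frac{\alpha S_t(x)}2+C\Big(\frac\Gamma\alpha+\frac\alpha T\Big).$$
Adding (7), every offered $x$ satisfies
$$-\beta_t\le I_t(x)-h(x)\le2\alpha(t)S_t(x)+\beta_t,\qquad\beta_t=C\Big(\frac\Gamma{\alpha(t)}+\frac{\alpha(t)}T+\frac{\alpha(t)^2}{\sqrt m}\Big).$$
The regret at time $t$ is thus at most $2AS_t(x_t)+2\beta_t$. Finally,
$$S_t(x_t)\le C\big(\|\phi(x_t)\|_{V_t^{-1}}^2+1/T\big),\qquad\sum_{t\le T}\frac1{\alpha(t)}\le\frac{2T}A.$$
Summing over $t$ and applying (20) completes the proof. ∎
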